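# The price of the maximum: batch reinforcement learning in arbitrary action spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch reinforcement learning with an arbitrary action space, an unknown behavior policy, and a function class that contains the optimal action-value function and has pseudo-dimension $V$. Antos, Munos and Szepesvári showed that maximizing such a class over the actions can produce a class of infinite capacity, and suggested that learning may then be infeasible. We determine what the maximum costs. Suppose that the behavior policy takes an optimal action with probability at least $p$, and that the next state after a near-optimal action has density at most $C$ with respect to the logged states. We show that the minimax loss from $N$ transitions is of order

$$\sqrt{\frac{CV}{pN}}+\frac{CV}{p^2N},$$

up to logarithms and the dependence on the discount factor and the near-optimality threshold. The second term is the whole price of the maximum. The result requires no smoothness, no policy class, no Bellman completeness and no coverage of bad actions.

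## 1 Introduction

In batch reinforcement learning (RL) a policy must be learned from a fixed set of logged transitions. Value-based methods choose a class $\mathcal F$ of action-value functions, and one hopes that they need about as much data as regression over $\mathcal F$. The obstacle is that they also use the functions $\sup_a f(\cdot,a)$.

Antos, Munos and Szepesvári [1, Proposition 3.1] showed that, with infinitely many actions, these maxima can have an infinite fat-shattering function even when $\mathcal F$ has pseudo-dimension one. They took this as evidence that the dependence of earlier bounds on the number of actions is real. They therefore added a policy class of finite capacity and assumed Lipschitz continuity in the action. Their analysis also needs a known behavior density bounded away from zero and approximate closure of $\mathcal F$ under Bellman updates (*completeness*).

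Later analyses also restrict the actions or the policies. For Lipschitz problems in $d_{\mathcal A}$ action dimensions, Haußmann et al. [2] improve the rate of [1] from $N^{-1/(4d_{\mathcal A}+4)}$ to the optimal $N^{-1/(d_{\mathcal A}+2)}$, using completeness and covers in the supremum norm. Pessimistic methods need less coverage. Their bounds for general classes assume completeness and depend on a policy class, on the number of actions, or on a divergence from an initial policy [3, 4, 5].

The work closest to ours is that of Xie and Jiang [6]. They remove completeness and assume only that $Q^*\in\mathcal F$ (*realizability*). Their rate is $N^{-1/4}$. It requires a finite supremum-norm cover of $\mathcal F$, a lower bound on the logging probability of every action, and coverage of the next state after every action. Results that combine realizability with partial coverage use a second class that realizes density ratios [7, 8, 9]. Some additional condition is unavoidable, since coverage of the optimal policy alone is insufficient even under completeness [10]; see also [11].

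In this paper we show that realizability and finite pseudo-dimension suffice in every action space, provided that the data cover near-optimal behavior. To our knowledge, this is the first guarantee for a general class that needs no control of the actions beyond the pseudo-dimension of $\mathcal F$. It also appears to be the first polynomial guarantee from realizability of $Q^*$ alone in which bad actions and their consequences need not be covered.

The concern of [1] is nevertheless partly justified. Their counterexample can be turned into a lower bound, in which the sample size needed for constant accuracy grows from order $1/p$ to order $1/p^2$. Our upper bound shows that nothing worse can happen.

## 2 Preliminaries

We consider a discounted MDP with measurable state and action spaces $\mathcal X,\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. No topology on either space is used.

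**Assumption A1 (Normalization)** The random rewards lie in $[0,1-\gamma]$. Hence all value functions take values in $[0,1]$.

We write $Q\varphi=\int\varphi\,dQ$ for a measure $Q$, and $z_+=\max(z,0)$. For a function $f$ on $\mathcal X\times\mathcal A$, a stationary randomized policy $\pi$ and a function $U$ on $\mathcal X$, put

$$f^\vee(x)=\sup_a f(x,a),\qquad (\pi f)(x)=\int f(x,a)\,\pi(da|x),\qquad (PU)(x,a)=\int U(y)\,P(dy|x,a).$$

The Bellman operators are $Tf=r+\gamma Pf^\vee$ and $T^\pi f=r+\gamma P(\pi f)$. The optimal values satisfy $Q^*=TQ^*$ and $V^*=(Q^*)^\vee$. The *gap* of an action is

$$G(x,a)=V^*(x)-Q^*(x,a)\in[0,1].$$

The loss of $\pi$ from an initial distribution $\rho$ is $\|V^*-V^\pi\|_{1,\rho}=\rho(V^*-V^\pi)$.

Throughout, $\mathcal F$ is a class of functions $\mathcal X\times\mathcal A\to[0,1]$, and $\mathcal F^\vee=\{f^\vee:f\in\mathcal F\}$. For a class $\mathcal H$, let $h_{\mathcal H}(\alpha)$ be the supremum, over probability measures $Q$, of the logarithm of its $\alpha$-covering number in $L^1(Q)$, with centers in $\mathcal H$. If $\mathcal F$ has pseudo-dimension $V\ge1$, then [12]

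$$h_{\mathcal F}(\alpha)\le\log(e(V+1))+V\log(2e/\alpha).\tag{1}$$

More generally, $h_{\mathcal F}$ is finite whenever the fat-shattering function of $\mathcal F$ is finite [13].

As in [1], we assume that the suprema and selections below are measurable. This can always be arranged if $\mathcal A$ and $\mathcal F$ are countable.

## 3 Supersolution tests with a transductive actor

We are given $N=4m$ transitions $(X_i,A_i,R_i,Y_i)$, where $Y_i$ is the next state. The critic uses the first $n=2m$ of them, and $\mathbb E_n$ denotes the average over these. The actor uses only the states of the remaining transitions, which we call $X'_1,\dots,X'_{2m}$.

The inputs are $\mathcal F$, an accuracy $\varepsilon$, and two constants $\Delta\in(0,1]$ and $C_\nu\ge1$ from Assumption A4 below. There are three steps.

**Step 1: guessing which logged actions are good.** Using only $(X_i,A_i)_{i\le n}$, partition $\mathcal F$ into at most $\exp h_{\mathcal F}(\varepsilon^2/2)$ cells, such that $\mathbb E_n|f-f'|\le\varepsilon^2$ within each cell. In each cell choose a function $q$ minimizing

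$$\max_{q'\text{ in the cell}}\ \mathbb E_n\,\mathbb I\{q^\vee-q'^\vee>\Delta/8\}.$$

Its *filter* is the index set $\{i\le n:\ q^\vee(X_i)-q(X_i,A_i)\le\Delta/2\}$. Let $\mathcal I$ consist of these filters and the full set $\{1,\dots,n\}$.

**Step 2: the critic.** Define the candidates and the test weights by

$$\bar{\mathcal F}=\{f+s:\ f\in\mathcal F,\ s\in[0,1]\},\qquad 
\mathcal W=\big\{\min\{1,(f-f'-t)_+/\varepsilon\}:\ f,f'\in\mathcal F,\ t\ge0\big\}.$$

Let $\mathcal S$ be the set of all $f\in\bar{\mathcal F}$ such that, for every $I\in\mathcal I$ and $w\in\mathcal W$,

$$\mathbb E_n\Big[\mathbb I_I\,w(X,A)\big(R+\gamma f^\vee(Y)-f(X,A)\big)\Big]\le\varepsilon\sqrt{\mathbb E_n[\mathbb I_Iw]}+\varepsilon^2.\tag{2}$$

Thus we test the inequality $f\ge Tf$, rather than the Bellman equation. If $\mathcal S$ is empty, return any policy.

**Step 3: the actor.** For a probability measure $Q$, let

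$$\Psi_Q(\varphi)=\min_{\tau\ge0}\big\{\tau+C_\nu\,Q(\varphi-\tau)_+\big\}.$$

This is a version of the conditional value-at-risk [14]. We write $\Psi_m$ when $Q$ is uniform on $m$ coordinates. For a tuple $x\in\mathcal X^m$, choose $(b,f')\in\mathcal A^m\times\mathcal S$ minimizing, to within $\varepsilon$,

$$\sup_{f\in\mathcal S}\ \Psi_m\Big(\big(f'^\vee(x_i)-f(x_i,b_i)\big)_{i\le m}\Big),\tag{3}$$

and call the chosen actions $b(x)$. The function $f'^\vee$ serves as a ceiling, which the actions should nearly reach according to every member of $\mathcal S$.

The output is the following stationary randomized policy $\hat\pi$. In state $x$:

1. Draw an ordered $m$-tuple from $X'_1,\dots,X'_{2m}$ without replacement.
2. Overwrite a uniformly chosen position $j$ by $x$.
3. Apply $b$ to the resulting tuple and take the $j$-th action.

Several ingredients have precedents. The inequality $f\ge Tf$ is the constraint of the linear programming approach [15]. Tests built from pairs of candidates come from [6], and the use of regions where two candidates differ by more than a threshold comes from [16]. Treating the query as one more sample point is the leave-one-out device of [17], and averaging over subsamples is a form of bagging [18].

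## 4 The main theoretical result

### 4.1 Outline of the analysis

The class $\mathcal F^\vee$ occurs in all three steps, and its empirical averages need not converge uniformly. Each occurrence is handled differently.

*In the targets*, only an inequality is tested. To show that a function close to $Q^*$ survives, we need concentration for the maximum of that one function. To analyze any other survivor $f$, we bound $f^\vee$ from below by $\pi f$, for one fixed near-optimal policy $\pi$. The class $\{\pi f\}$ is no larger than $\mathcal F$. A contraction argument then shows that no survivor lies much below $V^*$ on the good logged actions.

*In the filters*, there is one maximum per cell, and it is chosen without looking at rewards or next states. The filters therefore cannot overfit the noise. The relevant filter does misclassify a fraction of order $\varepsilon^2/p$ of the sample, and this produces the second term of the rate.

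*In the actor*, the optimization is over actions at finitely many states. Generalization follows from the symmetry between these states and the query.

### 4.2 Assumptions

#### 4.2.1 Assumptions on the training data

**Assumption A2 (Sampling)** The transitions are independent, with $X_i\sim\nu$ and $A_i\sim\pi_b(\cdot|X_i)$, and with $(R_i,Y_i)$ generated by the MDP. We write $\mu=\nu\times\pi_b$.

Neither $\nu$ nor $\pi_b$ is known, and $\pi_b$ need not have a density.

A stationary $\beta$-mixing trajectory, as in [1], reduces to this case by keeping every $k$-th transition. The $N'$ retained transitions are within $N'\beta_{k-1}$ of independent ones in total variation [19]. Our upper bound then holds with $N'$ in place of $N$ and this additional failure probability. Under exponential mixing, $k$ is polylogarithmic.

**Assumption A3 (Good actions are logged)** For some $g\ge0$ and $p\in(0,1]$, we have $\pi_b(\{a:G(x,a)\le g\}\,|\,x)\ge p$ for $\nu$-almost every $x$.

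The algorithm does not know $g$ or $p$, so the best valid pair may be used in the bound.

#### 4.2.2 Assumptions on the MDP

**Assumption A4 (Good actions stay within the data)** We have $\rho\le C_\nu\nu$, and $P(\cdot|x,a)\le C_\nu\nu$ whenever $G(x,a)\le\Delta$.

For $\Delta=1$, the condition on $P$ is that of [1, Assumption A3] and [6]. For smaller $\Delta$, bad actions may lead anywhere, including outside the support of $\nu$. If the optimal action is unique and all other gaps exceed $\Delta$, the condition concerns the optimal policy only.

#### 4.2.3 Assumptions on the function set

**Assumption A5 (Approximate realizability)** Some $\tilde f\in\mathcal F$ satisfies $\|\tilde f-Q^*\|_\infty\le e_{\mathcal F}$.

The value of $e_{\mathcal F}$ is also unknown to the algorithm.

### 4.3 The bounds

**Theorem 4.1.** *There are universal constants $c_0,c$ with the following property. Let $\delta\in(0,1/2)$ and $\varepsilon\in(0,1]$ satisfy*

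$$N\varepsilon^2\ge c_0\big(h_{\mathcal F}(\varepsilon^3/c_0)+\log(N/\delta)\big).\tag{4}$$

*Under Assumptions A1–A5, with probability at least $1-\delta$,*

$$\|V^*-V^{\hat\pi}\|_{1,\rho}\le\frac{c}{\Delta(1-\gamma)^2}\left\{g+e_{\mathcal F}+\sqrt{\frac{C_\nu\varepsilon^2}{p}}+\frac{C_\nu\varepsilon^2}{p^2\Delta}\right\}.\tag{5}$$

*The last term improves in two cases.*

*(i) It can be omitted if $P(\cdot|x,a)\le C_\nu\nu$ also holds for $\mu$-almost every $(x,a)$.*

*(ii) It can be replaced by $C_\nu\varepsilon^2/(p\Delta)$ if (4) holds with $h_{\mathcal F}+h_{\mathcal F^\vee}$ in place of $h_{\mathcal F}$, and the cells of Step 1 are refined by a minimal empirical $\varepsilon^2/2$-cover of $\mathcal F^\vee$.*

By (1), for pseudo-dimension $V$ we may take $\varepsilon^2$ of order $(V\log N+\log(1/\delta))/N$. If $\mathcal F$ only has a finite fat-shattering function, we may still let $\varepsilon\to0$ as $N\to\infty$. The usual capacity condition for regression is therefore sufficient for batch RL under these assumptions, in every action space.

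Both statistical terms in (5) are necessary.

**Theorem 4.2.** *Let $\gamma=1/2$, $\Delta=1/10$ and $g=e_{\mathcal F}=0$. For all $p\le1/8$, $C_\nu\ge4$, $V\ge2$ and $N\ge1$, there are finite spaces $\mathcal X,\mathcal A$ and a class $\mathcal F$ of pseudo-dimension at most $V$ such that every algorithm has expected loss at least*

$$c'\min\left\{1,\ \sqrt{\frac{C_\nu V}{pN}}+\frac{C_\nu V}{p^2N}\right\}$$

*on some problem satisfying A1–A5. Here $c'>0$ is universal.*

For these values of $\gamma$ and $\Delta$, the number of transitions needed for a small loss $\alpha$ is therefore, up to logarithms,

$$C_\nu V\left(\frac1{p\alpha^2}+\frac1{p^2\alpha}\right).$$

By part (ii), the second summand disappears when $\mathcal F^\vee$ also has pseudo-dimension $O(V)$. In this sense it is the price of the maximum.

We finally return to the setting of [1].

**Corollary 4.3.** *Assume A1, A2, A5, and A4 with $\Delta=1$. Let $\mathcal A\subset\mathbb R^{d_{\mathcal A}}$, and suppose that every ball of radius $t\le1$ centered in $\mathcal A$ meets $\mathcal A$ in volume at least a constant times $t^{d_{\mathcal A}}$. Suppose that $\pi_b$ has a density bounded away from zero and that $Q^*$ is uniformly Lipschitz in the action. If $\mathcal F$ has pseudo-dimension $V$, then with probability at least $1-\delta$,*

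$$\|V^*-V^{\hat\pi}\|_{1,\rho}=O\left(e_{\mathcal F}+\Big(\frac{V\log N+\log(1/\delta)}{N}\Big)^{1/(d_{\mathcal A}+2)}\right).$$

*The constant depends only on $\gamma$, $C_\nu$, $d_{\mathcal A}$ and the constants in the hypotheses.*

*Proof.* For $g\le1$, all actions in a ball of radius proportional to $g$ around an action of gap at most $g/2$ have gap at most $g$. So A3 holds with $p$ proportional to $g^{d_{\mathcal A}}$. Apply Theorem 4.1(i) with $g=\varepsilon^{2/(d_{\mathcal A}+2)}$. □

This is the exponent of [2], now without completeness, supremum-norm covers, or any continuity of the members of $\mathcal F$.

## 5 Discussion

Maximizing over infinitely many actions can destroy uniform convergence, but it does not prevent batch learning. Its cost is one additive term. The lower bound shows where that term comes from. An action can look optimal at a state where a better action exists but has not yet appeared in the log. If that action leaves the covered region, its transitions distort the Bellman tests. Noticing the better action takes $1/p$ times as many samples as seeing the good actions elsewhere.

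Our results are statistical. We do not give an efficient implementation of (2) or (3), and we make no claim about ordinary fitted Q-iteration. The algorithm uses $\Delta$ and $C_\nu$, and the approximation error is measured in the supremum norm. The lower bound is proved for independent transitions, and it does not settle the optimal powers of $1-\gamma$ and $\Delta$.

## A Proof of Theorem 4.2

Let $d=\lfloor V/2\rfloor$. We give one family of problems for each term and use the family with the larger bound. In both, $\bot$ is an absorbing state with reward zero. The loss of any policy is at least the expected gap of its first action.

### A.1 The term $C_\nu V/(p^2N)$

**The MDPs.** Let $M=4N^2$. The states are the *decision states* $(j,x)\in[d]\times[M]$, the states $z_{j,+},z_{j,-}$ for $j\in[d]$, and $y,\bot$. The actions are $+,-,0$ and, as in [1, Proposition 3.1], one action for each subset of $[M]$.

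An MDP is specified by signs $s_j$ and sets $S_j\subset[M]$. At $y$ and at the states $z_{j,\pm}$, every action leads to $\bot$. The reward is $1/2$ at $y$ and $z_{j,s_j}$, and zero at $z_{j,-s_j}$. At $(j,x)$ the actions behave as follows.

| Action | Reward | Next state | $Q^*$ |
|---|---|---|---|
| $s_j$ | $0$ | $y$ if $x\notin S_j$, and $z_{j,s_j}$ if $x\in S_j$ | $1/4$ |
| $-s_j$ | $0$ | $y$ or $z_{j,-s_j}$, with equal probability | $1/8$ |
| $S_j$ | $\frac12\mathbb I\{x\in S_j\}$ | $\bot$ | $\frac12\mathbb I\{x\in S_j\}$ |
| any other | $0$ | $\bot$ | $0$ |

**The class.** Let $\mathcal F$ consist of the functions $Q^*$ of these MDPs. At any state-action pair where the value is not constant over $\mathcal F$, it depends on a single $s_j$ or on a single $S_j$.

Two pairs depending on the same $s_j$ cannot be shattered. A pair depending on $S_j$ takes its high value for just one choice of $S_j$, so two such pairs cannot be shattered either. Hence the pseudo-dimension is at most $2d\le V$.

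**The data.** Put $\kappa=\min\{1/C_\nu,\ d/(4p^2N)\}$. The measure $\nu$ spreads mass $\kappa$ uniformly over the decision states and splits the rest equally between $y$ and $\bot$. The measure $\rho$ spreads mass $C_\nu\kappa$ uniformly over the decision states and puts the rest on $\bot$. The behavior policy acts as follows:

- At $(j,x)$ with $x\notin S_j$, it takes $s_j,-s_j,0$ with probabilities $p,\ 2p,\ 1-3p$.
- At $(j,x)$ with $x\in S_j$, it takes $S_j,s_j$ with probabilities $p,\ 1-p$.
- Elsewhere it takes action $0$.

Thus A3 holds with $g=0$. All positive gaps are at least $1/8>\Delta$, and every optimal action leads to $y$ or $\bot$. Each of these states has $\nu$-mass at least $3/8\ge1/C_\nu$, so A4 holds.

**The bound.** Draw the signs uniformly, and put each $x$ in each $S_j$ with probability $p$, all independently. Fix $j$. Condition on the logged states, and suppose that no decision state is repeated. The outcomes (action, next state) at the states $(j,\cdot)$ are then independent, when all subset actions are counted as one outcome. Their law is:

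- probability $p(1-p)$ for each of $(+,y)$, $(-,y)$, $(+,z_{j,+})$, $(-,z_{j,-})$;
- probability $(1-p)(1-3p)$ for $(0,\bot)$;
- probability $p^2$ for the subset action.

This law does not depend on $s_j$, and the first five outcomes have reward zero.

Let $\Omega_j$ be the event that no decision state is repeated and that no subset action is logged at a state $(j,\cdot)$. This event is determined by the data, and on it the posterior of $s_j$ is uniform. Moreover,

$$\mathbb P(\Omega_j^c)\le N^2/M+N\kappa p^2/d\le1/2.$$

At an independent uniform test state $(j,x)$, the learned action therefore differs from $s_j$ with probability at least $1/4$. Since $\mathbb P(x\in S_j)=p\le1/8$, with probability at least $1/8$ it differs from $s_j$ and $x\notin S_j$. Its gap is then at least $1/8$. The expected loss, averaged over the MDPs, is thus at least

$$\frac{C_\nu\kappa}{64}=\frac1{64}\min\Big\{1,\frac{C_\nu d}{4p^2N}\Big\}.$$

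### A.2 The term $\sqrt{C_\nu V/(pN)}$

This is the standard hypercube argument. The states are $1,\dots,d,\bot$, and all actions lead to $\bot$. Let $\rho$ be uniform on $[d]$. Let $\nu(j)=1/(C_\nu d)$, with the remaining mass on $\bot$.

At state $j$, action $a\in\{\pm1\}$ pays $1/2$ with probability $1/2+2as_j\zeta$ and zero otherwise. Action $0$ pays zero. Each of $\pm1$ is logged with probability $p$, and action $0$ is logged otherwise. The assumptions hold, and the class of the $2^d$ functions $Q^*$ has pseudo-dimension at most $d$.

Take $\zeta=\min\{1/8,\ \frac1{20}\sqrt{C_\nu d/(pN)}\}$. The Kullback–Leibler divergence between the laws of the data for two sign vectors differing only at $j$ is at most

$$N\cdot\frac{2p}{C_\nu d}\cdot\frac{16\zeta^2}{1/4-4\zeta^2}\le\frac12.$$

By Pinsker's inequality, under uniform signs the learned action at $j$ differs from $s_j$ with probability at least $1/4$. Its gap is then at least $2\zeta$, so the expected loss is at least $\zeta/2$. □

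## B Some definitions and technical results

The remaining appendices prove Theorem 4.1. Put

$$C=C_\nu/p,\qquad\theta=\sqrt C\,\varepsilon,\qquad\eta=\varepsilon/4.$$

The loss never exceeds one. We may therefore assume that

$$\theta\le1,\qquad g+2e_{\mathcal F}\le\Delta/16,\qquad 2e_{\mathcal F}\le1-\gamma,\tag{6}$$

since otherwise the theorem is trivial for $c\ge32$.

Let $H=\{(x,a):G(x,a)\le g\}$. Let $\pi$ be $\pi_b$ conditioned on $H$, defined arbitrarily at states where the inequality in A3 fails. Then

$$\nu\times\pi\le p^{-1}\,\mathbb I_H\,\mu.\tag{7}$$

Put $s^\circ=(1+\gamma)e_{\mathcal F}/(1-\gamma)\le1$ and $f^\circ=\tilde f+s^\circ\in\bar{\mathcal F}$. Since $Tf^\circ\le Q^*+\gamma e_{\mathcal F}+\gamma s^\circ\le\tilde f+s^\circ$, we have

$$Tf^\circ\le f^\circ\le Q^*+\frac{2e_{\mathcal F}}{1-\gamma}.\tag{8}$$

The functional $\Psi_Q$ is monotone and subadditive, and $\Psi_Q(t)\le t$ for constants $t\ge0$. Also,

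$$\Psi_Q(\varphi)\le u\quad\Longrightarrow\quad Q(\varphi-u)_+\le u/C_\nu,\tag{9}$$

because the minimizing $\tau$ lies in $[0,u]$.

We use the following form of the relative deviation inequality of Pollard and Haussler [20, Theorem 3].

**Lemma B.1.** *There is a universal $c_1$ with the following property. Let $\mathcal H$ be a class of functions with values in $[0,2]$, and let $\mathbb E_k$ be the average over $k$ i.i.d. samples. Except with probability at most $c_1\exp\big(h_{\mathcal H}(\eta^2/c_1)-k\eta^2/c_1\big)$, every $\varphi\in\mathcal H$ satisfies*

$$\mathbb E_k\varphi\le3\,\mathbb E\varphi+\eta^2,\qquad \mathbb E\varphi\le3\,\mathbb E_k\varphi+\eta^2.\tag{10}$$

Let $\mathcal U=\{(f^\circ)^\vee\}\cup\{\pi f:f\in\bar{\mathcal F}\}$. On the critic's sample we apply the lemma to five classes:

$$|\tilde f-f|,\qquad \pi|\tilde f-f|,\qquad \mathbb I_H(\tilde f-f-t)_+,\qquad |U-U'|(Y),\qquad P|U-U'|,\tag{11}$$

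where $f\in\mathcal F$, $t\ge0$ and $U,U'\in\mathcal U$.

Each of these classes, as well as $\mathcal U$, $\mathcal W$ and the classes in Appendix D, is built from fixed functions, at most two members of $\mathcal F$, and at most two scalars in $[0,1]$. (Thresholds $t>1$ add nothing.) The operations are pointwise maps with overall Lipschitz constant $O(1/\varepsilon)$, and fixed Markov kernels $K$. For the latter, $Q|K\varphi-K\varphi'|\le(QK)|\varphi-\varphi'|$. Hence, for a universal $c_2$ and all $\alpha\le1$, each class satisfies

$$h_{\mathcal H}(\alpha)\le c_2\big(h_{\mathcal F}(\varepsilon\alpha/c_2)+\log(c_2/(\varepsilon\alpha))\big).\tag{12}$$

Condition (4) gives $\varepsilon^2\ge1/N$. For $c_0$ large enough, each application of Lemma B.1 with $k\ge m$ therefore fails with probability at most $\delta/(12N)$.

For $U\in\mathcal U$, define the noise $\xi_U=R+\gamma U(Y)-(r+\gamma PU)(X,A)$.

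**Lemma B.2.** *With probability at least $1-\delta/2$, the inequalities (10) hold on the critic's sample for the classes (11), and*

$$\big|\mathbb E_n[\mathbb I_Iw\,\xi_U]\big|\le\varepsilon\sqrt{\mathbb E_n[\mathbb I_Iw]}+\varepsilon^2\qquad\text{for all }I\in\mathcal I,\ w\in\mathcal W,\ U\in\mathcal U.\tag{13}$$

*Proof.* Fix a minimal $\eta^2$-cover $\mathcal U_0$ of $\mathcal U$ in $L^1$ of the law of $Y$. If $U_0\in\mathcal U_0$ approximates $U$, then (10) for the last two classes in (11) gives

$$\mathbb E_n|\xi_U-\xi_{U_0}|\le8\eta^2.$$

Next, condition only on $(X_i,A_i)_{i\le n}$. This fixes $\mathcal I$ and a minimal empirical $\eta^2$-cover $\mathcal W_0$ of $\mathcal W$. For fixed $U_0$, the noise variables are independent and centered, and each ranges over an interval of length at most two. Since $w_0^2\le w_0$, Hoeffding's inequality gives

$$\big|\mathbb E_n[\mathbb I_Iw_0\,\xi_{U_0}]\big|\le\eta\sqrt{\mathbb E_n[\mathbb I_Iw_0]}$$

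except with probability $2e^{-n\eta^2/2}$. By (4) and (12), a union bound over $\mathcal I\times\mathcal W_0\times\mathcal U_0$ costs at most $\delta/12$. The same holds for the refined cells under the hypothesis of Theorem 4.1(ii).

On the intersection of these six events, replacing $(w_0,U_0)$ by $(w,U)$ changes the left side by at most $2\eta^2+8\eta^2$ and the right side by at most $\eta^2$. As $11\eta^2\le\varepsilon^2$, this proves (13). □

In Appendices C and D we fix a critic's sample for which the conclusions of Lemma B.2 hold.

## C Controlling the error of the critic

### C.1 One filter is nearly correct

Let $\beta=424\,\varepsilon^2/(p\Delta)$. In case (i) of Theorem 4.1 take $\beta=0$ instead, and in case (ii) take $\beta=16\,\varepsilon^2/\Delta$.

**Lemma C.1.** *There is an $I\in\mathcal I$ such that, for all but at most $\beta n$ indices $i$,*

$$(X_i,A_i)\in H\ \Longrightarrow\ i\in I,\qquad\qquad i\in I\ \Longrightarrow\ P(\cdot|X_i,A_i)\le C_\nu\nu.$$

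*Proof.* In case (i), take the full index set. Otherwise, consider the cell containing $\tilde f$, with its chosen function $q$ and filter $I$.

For every $q'$ in this cell, (10) gives $\mu|\tilde f-q'|\le4\varepsilon^2$. By (7) and another use of (10),

$$\mathbb E_n\,\pi|\tilde f-q'|\le13\varepsilon^2/p.$$

For $\nu$-almost every state,

$$\tilde f^\vee-q'^\vee\le V^*+e_{\mathcal F}-\pi q'\le g+2e_{\mathcal F}+\pi|\tilde f-q'|.$$

By (6) and Markov's inequality, it follows that

$$\max_{q'\text{ in the cell}}\mathbb E_n\,\mathbb I\{\tilde f^\vee-q'^\vee>\Delta/8\}\le\frac{208\,\varepsilon^2}{p\Delta}.$$

By the choice of $q$, the same bound holds with $q$ in place of $\tilde f$. Take $q'=q$ in the first bound and $q'=\tilde f$ in the second. We find that $|q^\vee-\tilde f^\vee|>\Delta/8$ on a fraction at most $416\,\varepsilon^2/(p\Delta)$ of the sample. In case (ii), $\mathbb E_n|q^\vee-\tilde f^\vee|\le\varepsilon^2$, so this fraction is at most $8\varepsilon^2/\Delta$.

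Also, $|q-\tilde f|>\Delta/8$ on a fraction at most $8\varepsilon^2/\Delta$. Outside a fraction $\beta$ of the indices, we therefore have

$$\big|(q^\vee-q)-G\big|\le\Delta/4+2e_{\mathcal F}.$$

At such an index, (6) shows that $G\le g$ implies $q^\vee-q\le\Delta/2$, and that $q^\vee-q\le\Delta/2$ implies $G\le\Delta$. Assumption A4 completes the proof. □

### C.2 No survivor underestimates the good actions

Define

$$u_0=\frac{g+2e_{\mathcal F}+12\theta+6C\beta}{1-\gamma}.$$

**Lemma C.2.** *We have $f^\circ\in\mathcal S$, and every $f\in\mathcal S$ satisfies $\Psi_{\nu\times\pi}(V^*-f)\le u_0$.*

*Proof.* By (8), the residual of $f^\circ$ in (2) is at most $\xi_{(f^\circ)^\vee}$. The weights are nonnegative, so (13) shows that $f^\circ\in\mathcal S$.

Now fix $f\in\mathcal S$, and let $u=\Psi_{\nu\times\pi}(V^*-f)\in[0,1]$. Put

$$t=\gamma u+e_{\mathcal F}+\theta,\qquad\varphi=(\tilde f-f-t)_+,\qquad w=\min\{1,\varphi/\varepsilon\}\in\mathcal W.$$

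Let $I$ be the filter of Lemma C.1, and let $W=\mathbb E_n[\mathbb I_Iw]$. Since $f^\vee\ge\pi f$, inequalities (2) and (13) give

$$\mathbb E_n\big[\mathbb I_Iw\,(T^\pi f-f)\big]\le2\varepsilon\sqrt W+2\varepsilon^2\le\theta W+\varepsilon^2/\theta+2\varepsilon^2.\tag{14}$$

To bound the left side from below, write

$$T^\pi f-f=(Q^*-f)-\gamma P(V^*-\pi f).$$

Where $w>0$, we have $Q^*-f\ge\varphi+\theta+\gamma u$. Where $P(\cdot|x,a)\le C_\nu\nu$, the definition of $\Psi$ gives $P(V^*-\pi f)(x,a)\le u$. At every other pair this last quantity is at most one. By Lemma C.1, the left side of (14) is thus at least

$$\mathbb E_n[\mathbb I_Iw\varphi]+\theta W-\beta.$$

The terms $\theta W$ cancel. We have $w\varphi\ge(\varphi-\varepsilon)_+$ and $\varphi\le1$, and $I$ misses at most $\beta n$ of the indices in $H$. Hence

$$\mathbb E_n\big[\mathbb I_H(\varphi-\varepsilon)_+\big]\le2\beta+\varepsilon^2/\theta+2\varepsilon^2.$$

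Apply (10) to the third class in (11), and then use (7) and $C\varepsilon^2=\theta^2\le\theta$. This gives

$$C_\nu\,(\nu\times\pi)(\varphi-\varepsilon)_+\le C\big(6\beta+3\varepsilon^2/\theta+7\varepsilon^2\big)\le6C\beta+10\theta.$$

Finally, $V^*-f\le g+e_{\mathcal F}+\tilde f-f$ holds $(\nu\times\pi)$-almost everywhere. Take $\tau=g+e_{\mathcal F}+t+\varepsilon$ in the definition of $u$. Since $\varepsilon\le\theta$, we obtain

$$u\le\gamma u+g+2e_{\mathcal F}+12\theta+6C\beta,$$

that is, $u\le u_0$. □

## D Controlling the error of the actor

We shall use the inequalities

$$\varepsilon\le u_0/12,\qquad C_\nu\varepsilon^2\le u_0/12,\qquad f^\circ\le Q^*+u_0,\tag{15}$$

which follow from (6), (8) and the definition of $u_0$. Let $\ell=(G-13u_0)_+$, a function with values in $[0,1]$.

### D.1 The error on a tuple

**Lemma D.1.** *Let $x_1,\dots,x_m$ be independent with law $\nu$, and let $b=b(x)$. With probability at least $1-\delta/(12N)$,*

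$$\frac1m\sum_{i=1}^m\ell(x_i,b_i)\le\frac{13u_0}{C_\nu}.$$

*Proof.* For the analysis only, draw $B_i\sim\pi(\cdot|x_i)$ independently. By Lemma C.2 and (9), every $f\in\mathcal S$ satisfies $(\nu\times\pi)(V^*-f-u_0)_+\le u_0/C_\nu$.

Apply Lemma B.1 to the class $\{(V^*-f-u_0)_+:f\in\bar{\mathcal F}\}$. With the stated probability,

$$\Psi_m\Big(\big(V^*(x_i)-f(x_i,B_i)\big)_i\Big)\le u_0+3u_0+C_\nu\varepsilon^2\le5u_0\qquad\text{for all }f\in\mathcal S.\tag{16}$$

Since $(f^\circ)^\vee\le V^*+u_0$, the pair $(B,f^\circ)$ has objective value at most $6u_0$ in (3). The chosen pair $(b,f')$ therefore has objective value at most $7u_0$.

Because $f'(x_i,B_i)\le f'^\vee(x_i)$,

$$G(x_i,b_i)\le\big[V^*(x_i)-f'(x_i,B_i)\big]+\big[f'^\vee(x_i)-f^\circ(x_i,b_i)\big]+\big[(f^\circ-Q^*)(x_i,b_i)\big].$$

Apply $\Psi_m$. The first bracket contributes at most $5u_0$ by (16). The second contributes at most $7u_0$, because $f^\circ\in\mathcal S$. The third contributes at most $u_0$ by (15). Hence $\Psi_m\big((G(x_i,b_i))_i\big)\le13u_0$, and (9) finishes the proof. □

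### D.2 From tuples to new states

**Lemma D.2.** *With probability at least $1-\delta/2$ over the actor's sample, every measure $\sigma\le C_\nu\nu$ of total mass at most one satisfies $\sigma(\hat\pi G)\le53u_0$.*

*Proof.* For a permutation $\omega$ of $[2m]$, write $X'_\omega=(X'_{\omega(1)},\dots,X'_{\omega(m)})$. For $j\le m$, let $\pi_{\omega,j}(x)$ be the $j$-th action chosen by $b$ when the $j$-th entry of $X'_\omega$ is replaced by $x$. Then $\hat\pi$ is the uniform mixture of these deterministic policies. Define

$$O_{\omega,j}=\int\ell(x,\pi_{\omega,j}(x))\,\nu(dx),\qquad J_\omega=\frac1m\sum_{j=1}^m\ell\big(X'_{\omega(j)},b_j(X'_\omega)\big).$$

The policy $\pi_{\omega,j}$ uses $m-1$ sample points. Let $L_{\omega,j}$ be its average loss $\ell$ on the other $m+1$ points.

Draw $(\omega,j)$ uniformly. Given $j$ and the values $\omega(i)$ for $i\le m$, $i\ne j$, the index $\omega(j)$ is uniform on the $m+1$ unused indices. Also, $\pi_{\omega,j}(X'_{\omega(j)})=b_j(X'_\omega)$. Thus, for every sample,

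$$\operatorname{avg}_{\omega,j}L_{\omega,j}=\operatorname{avg}_\omega J_\omega.\tag{17}$$

Call $(\omega,j)$ *bad* if $J_\omega>13u_0/C_\nu$ or $O_{\omega,j}>3L_{\omega,j}+\varepsilon^2$. A fixed pair is bad with probability at most $\delta/(6N)$. For the first condition this follows from Lemma D.1. For the second, condition on the $m-1$ points used and apply Lemma B.1 to a single function.

By Markov's inequality, with probability at least $1-\delta/2$ the fraction of bad pairs is at most $1/N\le\varepsilon^2$. On this event, (17) and $\ell\le1$ give

$$\nu(\hat\pi\ell)=\operatorname{avg}O_{\omega,j}\le3\operatorname{avg}J_\omega+2\varepsilon^2\le39u_0/C_\nu+5\varepsilon^2.$$

By (15), $\sigma(\hat\pi G)\le13u_0+C_\nu\,\nu(\hat\pi\ell)\le53u_0$. □

## E Error propagation and proof of the main result

*Proof of Theorem 4.1.* With probability at least $1-\delta$, the conclusions of Lemmas B.2 and D.2 both hold. Fix such a sample.

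Run $\hat\pi$ from $\rho$. Let $x_t$ be the state and $G_t$ the gap of the action at time $t$. Let $K\in\{0,1,\dots,\infty\}$ be the first time at which $G_t>\Delta$.

On the event $\{K\ge t\}$, the action at time $t-1$ has gap at most $\Delta$. By A4, the measure $\mathbb P(x_t\in\cdot\,,\ K\ge t)$ is therefore at most $C_\nu\nu$. For $t=0$ this follows from the condition on $\rho$. Lemma D.2 gives

$$\mathbb E\big[G_t\,\mathbb I\{K\ge t\}\big]\le53u_0\qquad\text{for all }t.$$

The function $D=V^*-V^{\hat\pi}$ takes values in $[0,1]$ and satisfies $D=\hat\pi(G+\gamma PD)$. Iterating this identity up to time $K$ yields

$$\rho D\le\mathbb E\sum_{t\le K}\gamma^tG_t+\mathbb E\big[\gamma^{K+1}\,\mathbb I\{K<\infty\}\big].$$

Since $\mathbb I\{K=t\}\le G_t\,\mathbb I\{K\ge t\}/\Delta$, we conclude that

$$\rho D\le\Big(1+\frac1\Delta\Big)\frac{53u_0}{1-\gamma}\le\frac{106}{\Delta(1-\gamma)^2}\left(g+2e_{\mathcal F}+12\sqrt{\frac{C_\nu\varepsilon^2}{p}}+\frac{6C_\nu\beta}{p}\right).$$

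The three values of $\beta$ from Appendix C.1 give (5) and its two refinements. □
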